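# Doubly exponential control cost for the linearized convective Brinkman–Forchheimer equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the convective Brinkman–Forchheimer (CBF) equations
$$\partial_tu-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^2u+\nabla p=f+\vartheta 1_\omega,\qquad \nabla\cdot u=0,$$
in a smooth bounded domain $\Omega\subset\mathbb R^d$ ($d=2,3$), where $\alpha,\beta,\mu>0$ and the open control set $\omega$ is not dense. We study the cost of null controllability of the system linearized around a trajectory bounded by $M$. For large $M$, the worst cost over all such trajectories and all forces $f$ lies between $\exp(e^{cM})$ and $\exp(e^{CM})$. The lower bound is attained by smooth stationary flows, and it also holds for the local exact controllability of the nonlinear equations. If convection is dropped and the control time is small, the worst cost lies between $\exp(cM^2)$ and $\exp(CM^2)$. The lower bounds come from solutions of planar Stokes systems with bounded real coefficients that decay at a doubly exponential rate (with a drift and a potential) or at a Gaussian rate (with a potential only).

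## 1. Introduction

Throughout, $\Omega\subset\mathbb R^d$ ($d=2,3$) is a bounded connected open set with smooth boundary, $\omega\subset\Omega$ is open and non-empty, and $T>0$. We write $Q=\Omega\times(0,T)$, $Q_\omega=\omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The controlled CBF equations, a model of incompressible flow in a porous medium, read
$$\begin{cases}\partial_tu-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^2u+\nabla p=f+\vartheta1_\omega,\quad\nabla\cdot u=0&\text{in }Q,\\ u=0\ \text{ on }\Sigma,\qquad u(0)=u_0\ \text{ in }\Omega.\end{cases}\tag{1.1}$$
The unknowns are the velocity $u$ and the pressure $p$. The force $f$ is given, $\vartheta$ is the control, and $\mu,\alpha,\beta>0$ are the Brinkman, Darcy and Forchheimer coefficients.

Kumar and Mohan [13] studied the local exact controllability of (1.1) to an uncontrolled trajectory $\tilde u$, assuming only that $\tilde u\in L^\infty(Q)^d$. Their argument rests on an observability inequality whose constant depends on $\tilde u$. We ask how large this constant can be.

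### 1.1. Statement of the problem

Let $\mathbb H$ and $\mathbb V$ be the closures in $L^2(\Omega)^d$ and $H^1_0(\Omega)^d$ of the smooth, compactly supported, divergence-free fields. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and we set $\|v\|_{\mathbb V}=\|\nabla v\|$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The difference $v=u-\tilde u$ satisfies $\mathcal Lv+\nabla q=\mathcal N(v)+\vartheta1_\omega$, where
$$\begin{aligned}\mathcal Lv&=\partial_tv-\mu\Delta v+(\tilde u\cdot\nabla)v+(v\cdot\nabla)\tilde u+\alpha v+\beta|\tilde u|^2v+2\beta(v\cdot\tilde u)\tilde u,\\ \mathcal N(v)&=-(v\cdot\nabla)v-\beta|v|^2(v+\tilde u)-2\beta(v\cdot\tilde u)v.\end{aligned}$$
The linearized system is
$$\mathcal Lv+\nabla q=\vartheta1_\omega,\quad\nabla\cdot v=0\ \text{ in }Q,\qquad v=0\ \text{ on }\Sigma,\qquad v(0)=v_0.\tag{1.2}$$
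It does not involve $f$, and it makes sense for every divergence-free $\tilde u\in L^\infty(Q)^d$.

The *control cost* $K(\tilde u)$ is the least $K$ such that every $v_0\in\mathbb H$ can be steered to $v(T)=0$ with $\|\vartheta\|_{L^2(Q_\omega)}\le K\|v_0\|$. We denote by $K_0(\tilde u)$ the same quantity for the Brinkman–Forchheimer equations without convection, that is, with $(\tilde u\cdot\nabla)v+(v\cdot\nabla)\tilde u$ deleted from $\mathcal L$.

The problem is to determine how large $K(\tilde u)$ and $K_0(\tilde u)$ can be when $\|\tilde u\|_{L^\infty(Q)}\le M$.

### 1.2. Main results and application

**Theorem 1.1.** *Assume that $\Omega\setminus\overline\omega\neq\emptyset$. There are $c,C,M_0>0$, depending only on $\Omega,\omega,T,\mu,\alpha,\beta$, such that the following holds for every $M\ge M_0$.*

*(i) Every divergence-free $\tilde u$ with $\|\tilde u\|_{L^\infty(Q)}\le M$ satisfies $K(\tilde u)\le\exp(e^{CM})$.*

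*(ii) There is a divergence-free $\tilde u\in C_c^\infty(\Omega\setminus\overline\omega)^d$, independent of time, with $\|\tilde u\|_{L^\infty}\le M$ and*
$$K(\tilde u)\ge\exp(e^{cM}).$$

*(iii) Let $f$ be a smooth force for which the field in (ii) is a stationary solution of (1.1) with $\vartheta=0$. There are $\delta_0>0$ and a divergence-free $v_0\in C_c^\infty(\Omega)^d$ with $\|v_0\|_{L^\infty}=1$, both depending on $M$, with the following property. If $0<\delta<\delta_0$, and a weak solution of (1.1) satisfies $u(0)=\tilde u+\delta v_0$ and $u(T)=\tilde u$, then*
$$\|\vartheta\|_{L^2(Q_\omega)}\ge\delta\exp(e^{cM}).$$

The second theorem isolates the effect of the Forchheimer term.

**Theorem 1.2.** *Assume that $\Omega\setminus\overline\omega\ne\emptyset$. There is $T_0>0$ such that, for each $T\le T_0$, there are $c,C,M_0>0$ with*
$$\exp(cM^2)\le\sup\{K_0(\tilde u):\nabla\cdot\tilde u=0,\ \|\tilde u\|_{L^\infty(Q)}\le M\}\le\exp(CM^2)\qquad(M\ge M_0).$$
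*The upper bound holds for every $T>0$.*

Both lower bounds come from the following examples. We write $D\varphi=\nabla\varphi+(\nabla\varphi)^\top$.

**Theorem 1.3.** *Consider the system*
$$-\Delta\varphi-(D\varphi)b+W\varphi+\nabla\pi=0,\qquad\nabla\cdot\varphi=0\qquad\text{in }\mathbb R^2.\tag{1.3}$$

*(I) There are a divergence-free field $b$ and a symmetric matrix field $W$, both real, smooth and bounded, for which (1.3) has a smooth real solution $\varphi\not\equiv0$ with $|\varphi(x)|\le C\exp(-e^{|x|/6})$.*

*(II) There is a real, smooth, bounded, symmetric $W$ for which (1.3) with $b=0$ has a smooth real solution $\varphi\not\equiv0$ with $|\varphi(x)|\le C\exp(-c|x|^2)$.*

**Remark 1.4.** The flows in Theorem 1.1(ii) oscillate rapidly, and the force $f$ depends on $M$. Rapid oscillation is necessary: for trajectories that are Hölder continuous in space, Proposition 3.2 bounds the cost by the exponential of a power of the Hölder norm. Our proof of the lower bounds uses $\beta>0$, so it does not cover the linearized Navier–Stokes equations.

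**Loss of null controllability at a point singularity.** Superposing the flows of Theorem 1.1 gives the following result on the linear system (1.2). The field that it provides belongs to $L^q(\Omega)^d$ for every $q<d$.

**Corollary 1.5.** *Let $4\beta\mu>1$ and $x_0\in\Omega\setminus\overline\omega$. There is a divergence-free field $\tilde u$, independent of time and smooth away from $x_0$, with*
$$|\tilde u(x)|\le C\,\frac{\big|\log|x-x_0|\big|}{|x-x_0|},$$
*such that (1.2) is well posed and dissipative in $\mathbb H$ but is not null controllable in any time $T>0$.*

### 1.3. Strategy and literature review

The upper bounds follow by tracking the parameters in a known Carleman estimate. The lower bounds are the main contribution, and they do not use that estimate. Their proof has three steps.

- We change a harmonic stream function of angular frequency $n$ into one of frequency $n+k$, across a ring of width about $1/k$. Stream functions of Stokes flows solve the biharmonic equation, which has double characteristics. The relative error is therefore $(k/n)^2$, whereas it would be $k/n$ for the Laplacian.
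- An oscillating divergence-free drift of size $k^2/n$ reduces this error to $(k/n)^4$, and a potential absorbs what remains. With bounded coefficients we can thus take $k\approx\sqrt n$, so that the frequency grows exponentially with the radius. An axisymmetric lift gives the case $d=3$.
- We add much finer oscillations to the drift. Their average effect on convection is zero, but through the Forchheimer term they produce the required potential, up to a multiple of the identity.

Local exact controllability of the Navier–Stokes equations to trajectories was proved by Imanuvilov [10] and by Fernández-Cara, Guerrero, Imanuvilov and Puel [8]. Puel [16] treated trajectories that are only bounded, building on [11], and [13] follows this approach for the CBF equations. Global controllability of the Navier–Stokes equations with no-slip walls, a different question, is treated in the recent preprint [17].

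Unique continuation for Stokes systems with bounded coefficients is due to Fabre and Lebeau [6]. Badra, Caubet and Dardé [1] quantified it for the stationary Oseen system, with constants that are doubly exponential in the size of the drift. We know of no earlier result showing that such growth occurs for a Stokes-type system.

Equations without pressure behave differently. For the heat equation with a drift of size $M$ and a potential of size $M^2$, the cost is at most $\exp(CM^2)$ [4]. With a nonnegative potential alone it is at most $\exp(CM^{4/3})$ [9]. The corresponding rates of decay at infinity are, up to logarithms, $\exp(-c|x|^2)$ [2] and $\exp(-c|x|^{4/3})$ [14]. Theorems 1.1–1.3 show that none of these four bounds extends to the Stokes system.

We borrow three ideas. The repeated passage to faster decaying harmonic functions goes back to Pliś [15] and Meshkov [14]. Krymskii, Logunov and Pagano [12] used it to obtain doubly exponential decay for scalar equations in a cylinder whose *principal* coefficients vary; here the principal part is constant. Rescaling a rapidly decaying solution to bound an observability constant from below is the method of Duyckaerts, Zhang and Zuazua [5]. Lemma 5.1 uses localized plane waves, as in convex integration [3].

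### 1.4. Organization of the article

Section 2 records the energy estimate and the duality that we need. Section 3 proves the upper bounds. Section 4 constructs the rapidly decaying solutions and proves Theorem 1.3. Section 5 proves the lower bounds for the linear system and Corollary 1.5. Section 6 treats the nonlinear equations.

## 2. Well-posedness of the Adjoint System

Set
$$\mathcal A_{\tilde u}\varphi=-\mu\Delta\varphi-(D\varphi)\tilde u+\alpha\varphi+\beta|\tilde u|^2\varphi+2\beta(\varphi\cdot\tilde u)\tilde u.$$
The adjoint of (1.2), with a source $h$, is
$$-\partial_t\varphi+\mathcal A_{\tilde u}\varphi+\nabla\pi=h,\quad\nabla\cdot\varphi=0\ \text{ in }Q,\qquad\varphi=0\ \text{ on }\Sigma.\tag{2.1}$$
For the equations without convection, the term $(D\varphi)\tilde u$ is deleted. Everything in this section applies to both versions.

**Lemma 2.1.** *Let $\nabla\cdot\tilde u=0$, $\|\tilde u\|_{L^\infty(Q)}\le M$, $h\in L^2(0,T;\mathbb V')$ and $\varphi(T)\in\mathbb H$. Then (2.1) has a unique solution $\varphi\in C([0,T];\mathbb H)\cap L^2(0,T;\mathbb V)$, and*
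$$\|\varphi(t)\|^2\le e^{M^2T/\mu}\Big(\|\varphi(t')\|^2+\mu^{-1}\|h\|^2_{L^2(0,T;\mathbb V')}\Big)\qquad(0\le t\le t'\le T).\tag{2.2}$$

*Proof.* Since $((\tilde u\cdot\nabla)\varphi,\varphi)=0$, we have $((D\varphi)\tilde u,\varphi)=((\varphi\cdot\nabla)\varphi,\tilde u)$. Hence
$$\langle\mathcal A_{\tilde u}\varphi,\varphi\rangle\ge\mu\|\nabla\varphi\|^2-\big\||\tilde u|\varphi\big\|\,\|\nabla\varphi\|+\beta\big\||\tilde u|\varphi\big\|^2.\tag{2.3}$$
J.-L. Lions' theorem gives existence and uniqueness. Young's inequality gives $-\frac{d}{dt}\|\varphi\|^2\le\mu^{-1}(M^2\|\varphi\|^2+\|h\|_{\mathbb V'}^2)$, and (2.2) follows from Gronwall's lemma. ∎

If $v$ solves (1.2) and $\varphi$ solves (2.1) with $h=0$, then
$$(v(T),\varphi(T))=(v_0,\varphi(0))+\int_{Q_\omega}\vartheta\cdot\varphi.\tag{2.4}$$
By the usual duality argument, null controllability is equivalent to the observability inequality
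$$\|\varphi(0)\|\le K\|\varphi\|_{L^2(Q_\omega)}\tag{2.5}$$
for all such $\varphi$, and the control cost is the least constant $K$ in (2.5).

## 3. Carleman Estimates and Upper Bounds

### 3.1. The Carleman estimate

We use the following estimate of Puel [16], which is also stated in [13, Theorem 3.4 and Lemma 5.1]. It is given there for the forward system with viscosity one, to which $t\mapsto\mu(T-t)$ reduces our version.

**Theorem 3.1** ([16]). *There are a nonnegative $\eta\in C^2(\overline\Omega)$, a function $\ell\in C^\infty([0,T])$ positive on $(0,T)$, and constants $0<m_1<m_2$ and $s_0,\lambda_0,C\ge1$ with the following property. Put*
$$\xi=\ell^{-4}e^{\lambda(\eta+m_1)},\qquad\Theta=\xi-\ell^{-4}e^{\lambda(\|\eta\|_\infty+m_2)}.$$
*Let $y\in C([0,T];\mathbb H)\cap L^2(0,T;\mathbb V)$ solve $-\partial_ty-\mu\Delta y+\nabla q=G$ with $G\in L^2(Q)^d$. Then, for all $s\ge s_0$ and $\lambda\ge\lambda_0$,*
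$$\int_Qe^{2s\Theta}\big(s\lambda^2\xi|\operatorname{curl}y|^2+\lambda^2|\nabla y|^2+s^2\lambda^4\xi^2|y|^2\big)\le C\int_Qe^{2s\Theta}|G|^2+Cs^3\lambda^4\int_{Q_\omega}e^{2s\Theta}\xi^3|y|^2.$$

### 3.2. Observability inequality

The next proposition contains Theorem 1.1(i) and the upper bound in Theorem 1.2.

**Proposition 3.2.** *Let $\nabla\cdot\tilde u=0$ and $\|\tilde u\|_{L^\infty(Q)}\le M$, with $M\ge1$. Then $K(\tilde u)\le\exp(e^{CM})$ and $K_0(\tilde u)\le\exp(CM^2)$. If moreover $|\tilde u(x,t)-\tilde u(x',t)|\le H|x-x'|^\sigma$ with $0<\sigma\le1$, then*
$$K(\tilde u)\le\exp\big(C(M^2+H^{1/\sigma})\big).$$

*Proof.* Let $\varphi$ solve (2.1) with $h=0$, let $a\in L^\infty(0,T;W^{1,\infty}(\Omega)^d)$, and put $M_1=\|\tilde u-a\|_\infty$. With the convention $(\nabla\varphi)_{ij}=\partial_j\varphi_i$,
$$(D\varphi)a=(\nabla\varphi-(\nabla\varphi)^\top)a-2(\nabla a)^\top\varphi+2\nabla(a\cdot\varphi).$$
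We put the last term into the pressure. Then $\varphi$ solves a Stokes system whose source satisfies
$$|G|\le C\big((M+M_1)|\operatorname{curl}\varphi|+M_1|\nabla\varphi|+(M^2+\|\nabla a\|_\infty)|\varphi|\big).$$
Since $\xi\ge c$, the source term in Theorem 3.1 is absorbed if
$$\lambda=C'(1+M_1),\qquad s=C'(M^2+M_1^2+\|\nabla a\|_\infty),$$
with $C'$ large.

We have $\Theta\le-(e^{m_2-m_1}-1)\xi$, so $s\xi^3e^{2s\Theta}\le C$. For $T/4\le t\le3T/4$ we also have $\Theta\ge-e^{C\lambda}$. Therefore
$$\int_{T/4}^{3T/4}\|\varphi\|^2\,dt\le\exp(se^{C\lambda})\int_{Q_\omega}|\varphi|^2.$$
Together with (2.2), this gives
$$\log K(\tilde u)\le e^{C(1+M_1)}\big(M^2+\|\nabla a\|_\infty\big).$$

The choice $a=0$ gives the first bound. In the Hölder case we take
$$a_i(x,t)=\inf_{x'\in\Omega}\big(\tilde u_i(x',t)+H^{1/\sigma}|x-x'|\big).$$
Then $|\nabla a_i|\le H^{1/\sigma}$ and $0\le\tilde u_i-a_i\le\sup_{r\ge0}(r^\sigma-r)\le1$.

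Without convection we have $|G|\le CM^2|\varphi|$, and the same argument works with $\lambda=\lambda_0$ and $s=C'M^2$. ∎

## 4. Rapidly Decaying Solutions of Stokes Systems

We carry out two constructions in parallel. *Case I* uses a drift and *Case II* does not. All constants in this section are absolute.

### 4.1. Complex notation

We identify points and vectors of $\mathbb R^2$ with complex numbers, and write $z=\rho e^{i\theta}$, $\partial=\partial_z$ and $\bar\partial=\partial_{\bar z}$. For a real function $\psi$ we have $\nabla\psi=2\bar\partial\psi$ and $\nabla^\perp\psi=2i\bar\partial\psi$. For a divergence-free field $\varphi$ we have $(D\varphi)b=2(\bar\partial\varphi)\bar b$.

Given a quadruple $(\psi,\pi,\pi_1,\Psi)$ of real functions, we set $\varphi=\nabla^\perp\psi$, $b=\nabla^\perp\Psi$ and
$$\begin{aligned}\mathcal R&=-\Delta\varphi-(D\varphi)b+\nabla\pi=2\bar\partial(\pi-i\Delta\psi)-8\,\bar\partial^2\psi\;\partial\Psi,\\ \mathcal E&=\pi+i\Delta\psi-\nabla\pi_1.\end{aligned}\tag{4.1}$$
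The functions $\pi_1$ and $\mathcal E$ are needed only for $d=3$.

To a complex function $g$ we associate the quadruple
$$[g]=\big(\operatorname{Im}g,\ -\operatorname{Re}\Delta g,\ -4\operatorname{Re}\bar\partial g,\ 0\big).$$
For this quadruple $\pi-i\Delta\psi=-\Delta g$, and
$$\varphi=\bar\partial g-\overline{\partial g},\qquad\mathcal R=-8\,\partial\bar\partial^2g,\qquad\mathcal E=4\,\bar\partial^2g.\tag{4.2}$$

### 4.2. Changing the frequency

Fix a smooth nondecreasing function $\tau$ such that $\tau(X)=0$ for $X\le-\frac12$, $\tau(X)=\frac12+X$ for $|X|\le\frac14$, and $\tau(X)=1$ for $X\ge\frac12$. For integers $n\ge k\ge2$ put
$$\varepsilon=\frac kn,\qquad X=\frac k2(|z|^2-1),\qquad a=1-\tau(X)+\tau(X)z^{-k},\qquad g=az^{-n}.$$
Let $\mathcal O=\{|X|\le\frac12\}$ and $\mathcal O'=\{\frac14\le|X|\le\frac12\}$. Thus $g=z^{-n}$ on the inner side of the ring $\mathcal O$, and $g=z^{-n-k}$ on its outer side. On $\mathcal O$ we define
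$$Z=\{z:z^k=-1\},\qquad\delta(z)=\operatorname{dist}(z,Z),\qquad w=k(1+n\delta)\rho^{-n}.$$
Finally, let $\nu=k^2/n$ in Case I and $\nu=k$ in Case II.

**Lemma 4.1.** *There are $L\ge1$ and $0<\varepsilon_0\le1/(2L)$ with the following property. If $\varepsilon\le\varepsilon_0$, there is a smooth quadruple on $\mathbb C\setminus\{0\}$, with $\Psi=0$ in Case II, such that:*

*(a) Outside $\mathcal O'$, it equals $[g]$ and $\mathcal R=\mathcal E=0$.*

*(b) On $\mathcal O$, for every $N\ge0$,*
$$n|\nabla^N\psi|+|\nabla^N\pi_1|+n^{-1}|\nabla^N\pi|\le C_Nn^Nw,$$
$$n|\Psi|+|\nabla\Psi|\le C\nu,\qquad|\mathcal E|\le C\nu w,\qquad|\mathcal R|\le C\nu^2w.$$

*(c) We have $|\varphi|\ge cw$ on $\mathcal O\cap\{n\delta\ge L\}$. The discs of radius $2L/n$ centred at the points of $Z$ are disjoint and lie in $\{|X|<\frac14\}$.*

*Proof.* **Step 1.** *The size of $a$.* On $\mathcal O$, Bernoulli's inequality gives $1-X\le\rho^{-k}\le(1+X)^{-1}$. Put $a_0=\tau(X)(1+\rho^{-k})-1$. Then
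$$|a|^2=a_0^2+4\tau(1-\tau)\rho^{-k}\cos^2(k\theta/2).$$
For $0\le X\le\frac12$ we have $\tau\ge(1+X)/2$, so $a_0\ge(X-X^2)/2\ge X/4$. For $-\frac12\le X\le0$ we have $\tau\le(1+X)/2$, so $a_0\le X/2$. Also $|a_0|\le C|X|$. Since $k\delta$ is comparable to $|X|+|\cos(k\theta/2)|$, we obtain
$$ck\delta\le|a|\le Ck\delta\ \text{ on }\mathcal O,\qquad|a|\ge c\ \text{ and }\ w\ge cn\rho^{-n}\ \text{ on }\mathcal O'.\tag{4.3}$$

**Step 2.** *Classes of oscillating functions.* We say that a function $F$, depending on $n$ and $k$, has *order* $j$ if $|\nabla^NF|\le C_N\varepsilon^jk^N$ for all $N$. On $\mathcal O$, the functions $z^{\pm1}$, $a$ and their conjugates have order $0$. By (4.3), so does $1/a$ on $\mathcal O'$.

Let $\mathcal S^j$ be the class of sums $\sum_{|l|\le C}F_le^{iln\theta}$ whose coefficients $F_l$ are smooth on $\mathbb C$, are supported in $\mathcal O'$ and have order $j$. Put $E_l=\rho^{-n}e^{iln\theta}$, so that $E_{-1}=z^{-n}$ and
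$$\bar\partial E_l=-\frac{n(1+l)}{2\bar z}E_l,\qquad\Delta E_l=\frac{n^2(1-l^2)}{\rho^2}E_l,\qquad\partial e^{iln\theta}=\frac{ln}{2z}e^{iln\theta}.\tag{4.4}$$
Orders add under multiplication. A derivative maps $\mathcal S^j$ to $n\mathcal S^j$, and $\rho^{-n}\mathcal S^j$ to $n\rho^{-n}\mathcal S^j$. The terms in which it falls on a coefficient gain one order, because $k=n\varepsilon$.

The function $X$ is affine in $\bar z$ and $z^{-k}$ is holomorphic, so $\bar\partial^2a$ is supported in $\mathcal O'$. Since $\bar\partial^2g=E_{-1}\bar\partial^2a$, (4.2) shows that the quadruple $[g]=(\psi^0,\pi^0,\pi_1,0)$ satisfies
$$\mathcal R\in n^3\rho^{-n}\mathcal S^2,\qquad\mathcal E\in n^2\rho^{-n}\mathcal S^2.\tag{4.5}$$
In Case II we take this quadruple.

**Step 3.** *Improving the error in Case I.* Suppose that, for some $j\ge2$,
$$\psi-\psi^0\in\rho^{-n}\mathcal S^2,\quad\pi-\pi^0\in n^2\rho^{-n}\mathcal S^2,\quad\Psi\in\mathcal S^2,\quad\mathcal R=n^3\sum_lr_lE_l\in n^3\rho^{-n}\mathcal S^j.\tag{4.6}$$
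We modify $\psi,\pi,\Psi$ so that (4.6) holds with $j+1$ in place of $j$. The sign $\equiv$ means equality modulo $n^3\rho^{-n}\mathcal S^{j+1}$.

We first remove the harmonic $l=-1$. Add to $\Psi$ the real function
$$\Psi'=\kappa e^{-2in\theta}+\bar\kappa e^{2in\theta}\in\mathcal S^j,\qquad\kappa=\frac{iz\bar z^2r_{-1}}{4\bar a}.$$
Since $\psi^0=(aE_{-1}-\bar aE_1)/(2i)$, the leading term of $\bar\partial^2\psi$ is $in^2\bar aE_1/(2\bar z^2)$. By (4.1) and (4.4), $\mathcal R$ changes by
$$-8\,\bar\partial^2\psi\;\partial\Psi'\equiv\frac{4in^3\bar a}{z\bar z^2}\big(\kappa E_{-1}-\bar\kappa E_3\big).$$
The first term on the right equals $-n^3r_{-1}E_{-1}$. After redefining $r_3$, we therefore have $\mathcal R\equiv n^3\sum_{l\ne-1}r_lE_l$, with coefficients of order $j$.

Next add $\psi'=\sum s_lE_l$ to $\psi$ and $\pi'=n^2\sum t_lE_l$ to $\pi$, where $s_l$ and $t_l$ have order $j$ and are supported in $\mathcal O'$. The product $\bar\partial^2\psi'\,\partial\Psi$ lies in $n^3\rho^{-n}\mathcal S^{j+2}$. Hence $\mathcal R$ changes by a quantity
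$$\equiv-n^3\sum_l\frac{1+l}{\bar z}\Big(t_l-i\,\frac{1-l^2}{\rho^2}\,s_l\Big)E_l.\tag{4.7}$$
Put $\gamma_l=\bar zr_l/(1+l)$ for $l\ne-1$. Choose $s_{\pm1}=0$, $t_1=\gamma_1$, $t_{-1}=\overline{\gamma_1}$, and
$$t_l=\frac{\gamma_l+\overline{\gamma_{-l}}}2,\qquad s_l=\frac{i\rho^2(\gamma_l-\overline{\gamma_{-l}})}{2(1-l^2)}\qquad(|l|\ne1).$$
Then $s_{-l}=\bar s_l$ and $t_{-l}=\bar t_l$, so $\psi'$ and $\pi'$ are real. For $l\ne-1$ the bracket in (4.7) equals $\gamma_l$, and for $l=-1$ the factor $1+l$ vanishes. The new residual therefore satisfies $\mathcal R\equiv0$, as required.

We start from $[g]$ and apply this procedure with $j=2$ and then $j=3$, leaving $\pi_1$ unchanged. This gives $\mathcal R\in n^3\rho^{-n}\mathcal S^4$. By (4.1) and (4.6), the second relation in (4.5) remains true.

**Step 4.** *The estimates.* Property (a) holds by construction. By (4.3) and Leibniz's rule,
$$|\nabla^Ng|\le C_N\rho^{-n}\big(n^N|a|+n^{N-1}k\big)\le C_Nn^{N-1}w.$$
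Together with (4.6), this gives the first line of (b).

For the second line, recall that $n\rho^{-n}\le Cw$ on $\mathcal O'$. In both cases
$$n|\Psi|+|\nabla\Psi|\le Cn\varepsilon^2,\qquad|\mathcal E|\le Cn\varepsilon^2w,\qquad n\varepsilon^2\le\nu.$$
Moreover $|\mathcal R|\le Cn^2\varepsilon^4w$ in Case I, and $|\mathcal R|\le Cn^2\varepsilon^2w$ in Case II. Each of these bounds equals $C\nu^2w$.

Finally, (4.2), (4.3) and (4.6) give
$$|\varphi|\ge\rho^{-n}\big(n|a|/\rho-Ck\big)\ge k\rho^{-n}(cn\delta-C).$$
So far we have used only $\varepsilon\le1$. We obtain (c) by choosing first $L$ large and then $\varepsilon_0$ small. ∎

### 4.3. Solutions in the whole plane

Put $\Gamma(\rho)=e^{\rho/6}$ in Case I, and $\Gamma(\rho)=c_0\rho^2$ in Case II, where $c_0>0$ is a sufficiently small constant.

**Proposition 4.2.** *There are a smooth quadruple on $\mathbb C$, with $\Psi=0$ in Case II, a positive function $w$, and a locally finite family of pairs of concentric open discs $\mathsf D\subset\mathsf D'$, with the following properties. The discs $\mathsf D'$ are disjoint and have radii $\varrho_{\mathsf D}\le1$. The ratio of the radii of $\mathsf D'$ and $\mathsf D$ lies in $[1+c,2]$. Moreover:*

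*(a) $|\Psi|+|b|\le C$ and $|\psi|+|\varphi|+|\pi_1|+|\Psi||\nabla^2\psi|+|\mathcal R|+|\mathcal E|\le Cw$.*

*(b) $|\varphi|\ge cw$ outside the discs $\mathsf D$.*

*(c) On each $\mathsf D'$ we have $\Psi=\mathcal R=\mathcal E=0$, the function $w$ is comparable to a constant $w_{\mathsf D}$, and*
$$|\nabla^N\psi|+|\nabla^N\varphi|+|\nabla^N\pi_1|\le C_Nw_{\mathsf D}\varrho_{\mathsf D}^{-N}.$$

*(d) $w+|\nabla^N\psi|+|\nabla^N\pi|+|\nabla^N\pi_1|\le C_Ne^{-\Gamma(|z|)}$.*

*Proof.* **Step 1.** *Frequencies and radii.* Let $n_0$ be a large integer and let $\rho_0=2$. Define
$$n_{j+1}=n_j+k_j,\qquad\rho_{j+1}=\rho_j\Big(1+\frac2{k_j}\Big),$$
where $k_j=\lceil\sqrt{n_j\rho_j}\,\rceil$ in Case I and $k_j=\lceil\rho_j\rceil$ in Case II. Let $\nu_j$ be the value of $\nu$ for $(n_j,k_j)$. Put $\rho_{-1}=1$, and let $n(\rho)=n_j$ on $(\rho_{j-1},\rho_j]$. We claim that $\rho_j\to\infty$ and
$$\rho_j\le k_j\le\varepsilon_0n_j,\qquad\nu_j\le4\rho_j.\tag{4.8}$$

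In Case I we have $n_j\rho_j\le k_j^2\le4n_j\rho_j$. In particular $k_j/n_j\ge2/k_j$, so $n_j/\rho_j$ is nondecreasing and is at least $n_0/2$. This gives (4.8) when $n_0$ is large. Moreover,
$$\tfrac14(\rho_{j+1}-\rho_j)\le\frac{k_j}{2n_j}\le\log\frac{n_{j+1}}{n_j}\le\frac{k_j}{n_j}\le2(\rho_{j+1}-\rho_j).$$
Since $n_j\to\infty$, it follows that $\rho_j\to\infty$ and $ce^{\rho/4}\le n(\rho)\le Ce^{2\rho}$.

In Case II we have $1\le\rho_{j+1}-\rho_j\le2$. Hence $j+2\le\rho_j\le k_j\le2j+2$ and $n_0+j^2/2\le n_j\le n_0+j^2+j$. Again (4.8) holds when $n_0$ is large, and $c\rho^2\le n(\rho)\le C\rho^2$.

We now fix $n_0$ and set
$$A(\rho)=\exp\Big(-\int_1^\rho\frac{n(t)}t\,dt\Big),\qquad A_j=A(\rho_j).$$
In both cases, the bounds on $n(\rho)$ imply
$$n(\rho)^NA(\rho)\le C_Ne^{-\Gamma(\rho)}\qquad\text{for every }N.\tag{4.9}$$

**Step 2.** *The region $|z|\ge1$.* Let $\mathcal O_j=\{\,|\,|z/\rho_j|^2-1|\le1/k_j\}$. These rings lie in $|z|>1$. They are disjoint, because $k_j$ is nondecreasing and $(1+2/k)^2(1-1/k)>1+1/k$ for $k\ge2$.

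Apply Lemma 4.1 with $(n_j,k_j)$, and mark the resulting functions with the index $j$. On $\mathcal O_j$ and in the two adjacent gaps, define
$$(\psi,\pi,\pi_1,\Psi)(z)=\big(A_j\psi_j,\ A_j\rho_j^{-2}\pi_j,\ A_j\rho_j^{-1}\pi_{1,j},\ \Psi_j\big)(z/\rho_j).$$
Consecutive definitions agree. Indeed, in the gap between $\mathcal O_j$ and $\mathcal O_{j+1}$ both equal $[g]$, with
$$g=A_j(z/\rho_j)^{-n_{j+1}}=A_{j+1}(z/\rho_{j+1})^{-n_{j+1}}.$$

Put $w(z)=A_j\rho_j^{-1}w_j(z/\rho_j)$ on $\mathcal O_j$, and $w=|\varphi|$ in the gaps. Around each point of $\rho_jZ_j$ take the discs $\mathsf D$ and $\mathsf D'$ of radii $L\rho_j/n_j$ and $2L\rho_j/n_j\le1$.

The rescaling replaces $n$ and $\nu$ in the estimates of Lemma 4.1(b) by $n_j/\rho_j\ge1$ and $\nu_j/\rho_j\le4$. Thus (a)–(c) hold on the rings. In the gaps, $\pi=\pi_1=\Psi=\mathcal R=\mathcal E=0$ and $|\psi|\le|\varphi|$. The quantities in (d) are bounded by $C_Nn(\rho)^{N+2}A(\rho)$, so (d) follows from (4.9).

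**Step 3.** *The unit disc.* Write $n=n_0$, and fix $\sqrt{n/(n+2)}<\varrho_1<\varrho_2<1$. Choose a smooth function $F$ such that:

- $F$ is a large positive multiple of $\rho^n(1-\rho^2)$ on $[0,\varrho_2]$;
- $F=\rho^{-n}$ for $\rho\ge1$;
- $F'<0$ on $[\varrho_1,\infty)$.

Choose also a smooth real function $\zeta$ equal to $-1$ on $[0,\varrho_2]$ and to $1$ on $[1,\infty)$. In the unit disc we take $w=1$ and the quadruple $[g]$, where
$$g=F(\rho)\big(\zeta(\rho)\cos n\theta-i\sin n\theta\big).$$
This joins $[z^{-n}]$ smoothly at $|z|=1$.

For $|z|<\varrho_2$, the function $g$ is a multiple of $(1-z\bar z)z^n$, so $\bar\partial^2g=0$. For $\varrho_1\le|z|\le1$, the gradient of $\psi=-F\sin n\theta$ does not vanish. We add the pair $\mathsf D=\{|z|<\varrho_1\}$, $\mathsf D'=\{|z|<\varrho_2\}$ to the family. Then (a)–(d) hold in the unit disc by (4.2) and compactness. ∎

*Proof of Theorem 1.3.* For vectors $e$ and $\varphi\ne0$ in $\mathbb R^d$, the symmetric matrix
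$$W[e,\varphi]=\frac{(e\cdot\varphi)I-e\otimes\varphi-\varphi\otimes e}{|\varphi|^2}\tag{4.10}$$
maps $\varphi$ to $-e$ and has norm at most $3|e|/|\varphi|$.

Take $\varphi,b,\pi$ from Proposition 4.2. Put $W=W[\mathcal R,\varphi]$ where $\varphi\ne0$, and $W=0$ elsewhere. The zeros of $\varphi$ lie in the discs $\mathsf D$, and $\mathcal R=0$ on $\mathsf D'$, so $W$ is smooth. It is bounded by (a) and (b). Thus (1.3) holds, and (d) gives the decay. ∎

### 4.4. Compactly supported approximate solutions

**Proposition 4.3.** *Let $d\in\{2,3\}$ and let $R$ be sufficiently large. There are divergence-free fields $\Phi,B$ and a function $\Pi$, all smooth and compactly supported in $\{x\in\mathbb R^d:|x|<3R\}$, and a measurable symmetric matrix field $W$, such that*
$$|\Phi|+|B|+|W|\le C,\qquad\|\Phi\|_{L^2}\ge c,$$
$$\big|-\Delta\Phi-(D\Phi)B+W\Phi+\nabla\Pi\big|\le Ce^{-\Gamma(R/2)}.$$
*In Case II, $B=0$.*

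*Proof.* Multiply $\psi,\pi,\pi_1,\Psi$ by a cutoff which equals $1$ for $|z|\le R-1$, is supported in $|z|<R$, and has derivatives bounded independently of $R$. We keep the same notation for the products.

If $d=2$, take $(\Phi,B,\Pi)=(\varphi,b,\pi)$. Take $W$ as in the proof of Theorem 1.3 for $|z|\le R/2$, and $W=0$ elsewhere. The error vanishes for $|z|\le R/2$, and Proposition 4.2(d) bounds it for $|z|>R/2$.

Now let $d=3$.

**Step 1.** *Axisymmetric lift.* Let $r=(x_1^2+x_2^2)^{1/2}$ and $z=r-2R+ix_3$. The set $|z|<R$ is a solid torus in $\{|x|<3R\}$, on which $R<r<3R$. We identify an axisymmetric field without swirl with its two meridian components. For such fields $\Phi$ and $B$, the three-dimensional expression $(D\Phi)B$ coincides with the planar one.

We write $\Delta_3$ for the three-dimensional vector Laplacian, and $\Delta$ and $\operatorname{curl}$ for the planar operators. Put $\gamma=(R/r)^{1/2}$ and, for real $\chi$,
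$$\mathcal T\chi=\gamma\Big(\nabla^\perp\chi+\frac{i\chi}{2r}\Big),\qquad P\chi=\Delta\chi-\frac{3\chi}{4r^2}.$$
The field $\mathcal T\chi$ is the three-dimensional curl of the azimuthal field with component $\gamma\chi$. The vector Laplacian of that azimuthal field has component $\gamma P\chi$. Hence $\mathcal T\chi$ is divergence-free in $\mathbb R^3$, and
$$\Delta_3\mathcal T\chi=\mathcal TP\chi,\qquad\operatorname{curl}\mathcal T\chi=\gamma P\chi.\tag{4.11}$$

Define
$$\Phi=\mathcal T\psi,\qquad B=\mathcal T(\Psi/\gamma)=b+\frac{i\Psi}r,\qquad\Pi=\gamma\pi+\frac{\gamma\pi_1}{2r}.$$
Let $e=-\Delta_3\Phi-(D\Phi)B+\nabla\Pi$. Using (4.11) and $\nabla\gamma=-\gamma/(2r)$, we find
$$e=\gamma\mathcal R-\frac{\gamma\mathcal E}{2r}+\mathcal T\Big(\frac{3\psi}{4r^2}\Big)-\frac{3\gamma\pi_1}{4r^2}-\big[(D\Phi)B-\gamma(D\varphi)b\big].\tag{4.12}$$
The last bracket is at most $CR^{-1}(|\psi|+|\varphi|+|\Psi||\nabla^2\psi|)$. Proposition 4.2(a) therefore gives
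$$|e|\le Cw,\qquad|\Phi-\gamma\varphi|\le Cw/R\qquad(|z|\le R-1).\tag{4.13}$$

**Step 2.** *Removing the error near the zeros.* Let $\mathsf D'\subset\{|z|<R-1\}$ be one of the discs, and write $\varrho=\varrho_{\mathsf D}$. On $\mathsf D'$ we have $B=0$, and only the third and fourth terms of (4.12) remain. By Proposition 4.2(c),
$$|\nabla^Ne|\le C_NR^{-2}w_{\mathsf D}\varrho^{-N}\quad\text{on }\mathsf D'.$$
Solve $P\chi_1=\gamma^{-1}\operatorname{curl}e$ and then $P\chi=\chi_1$ in $\mathsf D'$, both with zero Dirichlet data. After rescaling to the unit disc, $-P$ is $-\Delta$ plus a nonnegative potential with uniformly bounded derivatives. The maximum principle and Schauder's estimates give
$$|\nabla^N\chi|\le CR^{-2}w_{\mathsf D}\varrho^{3-N}\qquad(N\le3).$$

By (4.11), the field $e-\Delta_3\mathcal T\chi$ has zero curl in $\mathsf D'$. It therefore equals $-\nabla q$ for a function $q$ with $\varrho^{-1}|q|+|\nabla q|\le CR^{-2}w_{\mathsf D}$.

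Take $\zeta\in C_c^\infty(\mathsf D')$ with $\zeta=1$ on $\mathsf D$ and $|\nabla^N\zeta|\le C_N\varrho^{-N}$. Add $\mathcal T(\zeta\chi)$ to $\Phi$ and $\zeta q$ to $\Pi$. The new error $e$ vanishes on $\mathsf D$, and (4.13) remains true. We make this change in every disc $\mathsf D'\subset\{|z|<R-1\}$. These include all the discs that meet $\{|z|\le R/2\}$.

**Step 3.** *The potential.* Consider the part of $\{|z|\le R/2\}$ outside the discs $\mathsf D$. For large $R$, (4.13) and Proposition 4.2(b) give $|\Phi|\ge cw\ge c|e|$ on this set. Put $W=W[e,\Phi]$ there, as in (4.10), and $W=0$ elsewhere.

Then $|W|\le C$, and $e+W\Phi=0$ for $|z|\le R/2$. For $|z|>R/2$, Proposition 4.2(d) and the bounds of Step 2 give $|e|\le Ce^{-\Gamma(R/2)}$. Finally, $|\Phi|\ge c$ for $\varrho_2\le|z|\le1$, so $\|\Phi\|_{L^2}\ge c$. ∎

## 5. Lower Bounds for the Linear System

From now on, $\mathcal A_{\tilde u}$ includes the convective term in Case I and omits it in Case II.

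### 5.1. Producing the potential from the Forchheimer term

**Lemma 5.1.** *Let $\mathbb B\subset\mathbb R^d$ be a ball, and let $S$ be a measurable symmetric matrix field on $\mathbb B$ with $0\le S\le\kappa^2I$, where $\kappa>0$. There are divergence-free fields $y_N\in C_c^\infty(\mathbb B)^d$ with $\|y_N\|_\infty\le5\kappa$ such that $y_N\to0$ and $y_N\otimes y_N\to S$ weakly-star in $L^\infty(\mathbb B)$.*

*Proof.* The field $S$ is an $L^1$ limit of finite sums $\sum\chi_i^2S_i$, where the $S_i$ are constant matrices with $0\le S_i\le\kappa^2I$, and the $\chi_i\in C_c^\infty(\mathbb B;[0,1])$ have disjoint supports. The weak-star topology is metrizable on bounded sets. It therefore suffices to treat one term $\chi^2S_0$.

Write $S_0=\sum_{j=1}^ds_j\otimes s_j$ with $|s_j|\le\kappa$, and choose unit vectors $\xi_j\perp s_j$. Taking the divergence row by row, set
$$y_N=\sum_{j=1}^d\frac{\sqrt2}{jN}\,\nabla\cdot\big[\chi\sin(jN\xi_j\cdot x)\,(s_j\otimes\xi_j-\xi_j\otimes s_j)\big].$$
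The matrices are antisymmetric, so $\nabla\cdot y_N=0$. Moreover, uniformly in $x$,
$$y_N=\sqrt2\,\chi\sum_js_j\cos(jN\xi_j\cdot x)+O(1/N).$$
The vectors $j\xi_j$ have distinct lengths, so the cross terms in $y_N\otimes y_N$ tend weakly to zero. This gives the stated limits. The bound holds for large $N$ because $\sqrt2\,d<5$. ∎

**Proposition 5.2.** *There are $C_1,\Lambda,R_*>0$, depending only on $\mu$ and $\beta$, with the following property. Let $m\ge1$ and $R\ge R_*$, and let $\mathbb B\subset\Omega$ be a ball of radius $3R/m$. Put $\Lambda_m=\alpha+\Lambda m^2$. There are divergence-free $\tilde u,\phi\in C_c^\infty(\mathbb B)^d$ such that*
$$\|\tilde u\|_\infty\le C_1m,\qquad\|\phi\|=1,\qquad\|\phi\|_\infty\le Cm^{d/2},$$
$$\mathfrak e:=\|\mathcal A_{\tilde u}\phi-\Lambda_m\phi\|_{\mathbb V'}\le Cm^2R^2e^{-\Gamma(R/2)},\tag{5.1}$$
*where $C$ depends only on $\Omega$ and $\mu$.*

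*Proof.* We may assume that $\mathbb B$ is centred at $0$. Take $\Phi,B,\Pi,W$ from Proposition 4.3, and divide $\Phi$ and $\Pi$ by $\|\Phi\|_{L^2}$. Put
$$\phi=m^{d/2}\Phi(mx),\quad\pi_m=\mu m^{1+d/2}\Pi(mx),\quad b_m=\mu mB(mx),\quad W_m=\mu m^2W(mx).$$
Then $e_m=-\mu\Delta\phi-(D\phi)b_m+W_m\phi+\nabla\pi_m$ satisfies
$$\|e_m\|\le Cm^2R^{d/2}e^{-\Gamma(R/2)}.$$

The map $J(S)=(\operatorname{tr}S)I+2S$ is a linear isomorphism of the symmetric matrices, and $J(I)=(d+2)I$. The Forchheimer terms in $\mathcal A_u\phi$ equal $\beta J(u\otimes u)\phi$. On $\mathbb B$, define
$$S=\Lambda'm^2I+\beta^{-1}J^{-1}(W_m)-b_m\otimes b_m.$$
If $\Lambda'=\Lambda'(\mu,\beta)$ is large, then $0\le S\le2\Lambda'm^2I$. Put $\Lambda=\beta(d+2)\Lambda'$.

Let $y_N$ be given by Lemma 5.1, and let $u_N=b_m+y_N$. Then $\|u_N\|_\infty\le C_1m$. Moreover, weakly-star in $L^\infty(\mathbb B)$,
$$u_N\to b_m,\qquad\beta J(u_N\otimes u_N)\to\Lambda m^2I+W_m.$$
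Consequently $\mathcal A_{u_N}\phi-\Lambda_m\phi+\nabla\pi_m\to e_m$ weakly in $L^2(\Omega)^d$. In Case II this uses $b_m=0$.

Since $\mathbb V$ embeds compactly in $L^2(\Omega)^d$, the convergence is strong in $\mathbb V'$, where $\nabla\pi_m$ is zero. We take $\tilde u=u_N$ with $N$ large. ∎

### 5.2. Lower bounds for the control cost

*Proof of Theorem 1.1(ii) and of the lower bound in Theorem 1.2.* Fix a ball $\mathbb B\subset\Omega\setminus\overline\omega$, of radius $r_0$. For large $M$, apply Proposition 5.2 with $m=M/C_1$ and $R=mr_0/3$. Let $\varphi$ solve (2.1) with $h=0$ and $\varphi(T)=\phi$.

The difference
$$y(t)=\varphi(t)-e^{-\Lambda_m(T-t)}\phi$$
vanishes at $t=T$. It solves (2.1) with a source whose $\mathbb V'$ norm is at most $\mathfrak e$ at each time. By (2.2) and (5.1),
$$e^{\Lambda_mT}\sup_t\|y(t)\|\le C_T\,m^4\exp\big(C_2Tm^2-\Gamma(R/2)\big),\tag{5.2}$$
where $C_2$ does not depend on $T$.

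In Case I, $\Gamma(R/2)=e^{mr_0/36}$, and we allow any $T>0$. In Case II, $\Gamma(R/2)=c_1m^2$ with $c_1=c_0r_0^2/36$, and we assume $T\le T_0:=c_1/(4C_2)$. In both cases, the right-hand side of (5.2) is at most $e^{-\Gamma(R/2)/2}$ for large $M$.

Since $\phi$ vanishes on $\omega$, we conclude that
$$(\phi,\varphi(0))\ge\tfrac12e^{-\Lambda_mT},\qquad\|\varphi\|_{L^2(Q_\omega)}\le\sqrt T\,e^{-\Lambda_mT}e^{-\Gamma(R/2)/2}.\tag{5.3}$$
The constant in (2.5) is therefore at least $e^{\Gamma(R/2)/2}/(2\sqrt T)$. For a suitable $c>0$ and all large $M$, this exceeds $\exp(e^{cM})$ in Case I and $\exp(cM^2)$ in Case II. ∎

### 5.3. A singular flow

*Proof of Corollary 1.5.* Let $\mathbb B_j$ be the ball with centre $x_0+2^{-j}(1,0,\dots,0)$ and radius $2^{-j-2}$. These balls are disjoint. For $j\ge j_0$ they lie in $\Omega\setminus\overline\omega$, and we can apply Case I of Proposition 5.2 in $\mathbb B_j$ with
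$$R_j=24j,\qquad m_j=3R_j2^{j+2}.$$
This gives fields $\tilde u_j,\phi_j$ and errors $\mathfrak e_j$. Put $\tilde u=\sum_{j\ge j_0}\tilde u_j$. Since $|\tilde u_j|\le Cj2^j$, this field satisfies the stated bound. The sum converges in $L^1$, so $\tilde u$ is divergence-free.

The Hilbert space $\mathbb V_{\tilde u}=\{v\in\mathbb V:|\tilde u|v\in L^2\}$ is dense in $\mathbb H$, because it contains the divergence-free test fields that vanish near $x_0$. The bilinear form of $\mathcal A_{\tilde u}$ is continuous on $\mathbb V_{\tilde u}$. The identity $((\tilde u\cdot\nabla)\varphi,\varphi)=0$ follows by summing over $j$, so (2.3) holds on $\mathbb V_{\tilde u}$. As $4\beta\mu>1$, the form is coercive.

Lions' theorem now shows that (1.2) and (2.1) are well posed, and that $\|v(t)\|$ is nonincreasing when $\vartheta=0$. Null controllability is again equivalent to (2.5).

Fix $T>0$, and let $\varphi_j$ solve (2.1) with $h=0$ and $\varphi_j(T)=\phi_j$. We have $\mathcal A_{\tilde u}\phi_j=\mathcal A_{\tilde u_j}\phi_j$, so coercivity gives
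$$\sup_t\big\|\varphi_j(t)-e^{-\Lambda_{m_j}(T-t)}\phi_j\big\|\le C\sqrt T\,\mathfrak e_j.$$
Here $\mathfrak e_j\le Cj^44^j\exp(-e^{2j})$ and $\Lambda_{m_j}\le Cj^24^j$. Since $e^2>4$, we have $\mathfrak e_je^{\Lambda_{m_j}T}\to0$. Hence $\|\varphi_j\|_{L^2(Q_\omega)}/\|\varphi_j(0)\|\to0$, and (2.5) fails for every $K$. ∎

## 6. The Nonlinear Problem

By a weak solution of (1.1) we mean a solution in the class
$$L^\infty(0,T;\mathbb H)\cap L^2(0,T;\mathbb V)\cap L^4(Q)^d.$$
For smooth $f$ and $\vartheta\in L^2(Q_\omega)^d$, its time derivative lies in $L^2(0,T;\mathbb V')+L^{4/3}(Q)^d$. Mollification in time then shows that it belongs to $C([0,T];\mathbb H)$ and may be used as a test function (see also [7]). We do not need uniqueness.

*Proof of Theorem 1.1(iii).* Let $\tilde u,\phi,\varphi$ be as in Section 5.2, Case I, and put $v_0=\phi/\|\phi\|_\infty$. Recall that $\|\phi\|_\infty\le Cm^{d/2}$. After decreasing $c$ and increasing $M_0$, (5.3) gives
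$$(v_0,\varphi(0))>0,\qquad(v_0,\varphi(0))\ge2\exp(e^{cM})\,\|\varphi\|_{L^2(Q_\omega)}.\tag{6.1}$$

From now on $M$ is fixed, and $C_M$ denotes constants independent of $\delta\in(0,1)$. Since $\varphi(T)\in\mathbb V$ and $\tilde u$ is bounded, regularity for the Stokes system gives
$$\varphi\in H^1(0,T;\mathbb H)\cap L^2(0,T;H^2(\Omega)^d)\cap L^\infty(0,T;\mathbb V).$$
In particular, $\varphi\in L^2(0,T;L^\infty(\Omega)^d)\cap L^4(Q)^d$.

Suppose that $u$ is a weak solution with $u(0)=\tilde u+\delta v_0$ and $u(T)=\tilde u$, and that $\|\vartheta\|_{L^2(Q_\omega)}<\delta\exp(e^{cM})$. Let $v=u-\tilde u$. The inequality $(|a|^2a-|b|^2b)\cdot(a-b)\ge\frac14|a-b|^4$ gives
$$\frac12\frac d{dt}\|v\|^2+\mu\|\nabla v\|^2+\frac\beta4\|v\|_{L^4}^4\le M\|v\|\,\|\nabla v\|+\|\vartheta\|_{L^2(\omega)}\|v\|.$$
By Gronwall's lemma,
$$\sup_t\|v\|^2+\|\nabla v\|^2_{L^2(Q)}+\|v\|^4_{L^4(Q)}\le C_M\delta^2.$$
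It follows that
$$\begin{aligned}\Big|\int_Q\mathcal N(v)\cdot\varphi\Big|&\le\sup_t\|v\|\,\Big(\|\nabla v\|_{L^2(Q)}+3\beta M\|v\|_{L^2(Q)}\Big)\|\varphi\|_{L^2(0,T;L^\infty)}+\beta\|v\|^3_{L^4(Q)}\|\varphi\|_{L^4(Q)}\\&\le C_M\delta^{3/2}.\end{aligned}$$

We test the equation for $v$ with $\varphi$, as in (2.4). Since $v(T)=0$, (6.1) gives
$$\delta(v_0,\varphi(0))=-\int_{Q_\omega}\vartheta\cdot\varphi-\int_Q\mathcal N(v)\cdot\varphi\le\frac\delta2(v_0,\varphi(0))+C_M\delta^{3/2}.$$
This is impossible when $\delta<\delta_0:=\min\big\{1,\ (v_0,\varphi(0))^2/(2C_M)^2\big\}$, which completes the proof. ∎
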